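# A Capacity Law for the Resolution of Mismatched Dual-Energy Scans with Application to Image Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much detail a dual-energy CT scan resolves when no ray is measured with both spectra. The resolution is the largest $n$ such that two different images with the same data never differ by a polynomial of degree at most $n$. With monochromatic beams, $V$ views per spectrum give resolution $V-1$ wherever they are placed. We show that with polychromatic beams the placement is decisive. Interlaced views keep resolution $V-1$ whenever the two spectra remain separated under beam hardening, and no other arrangement has this property. If the views are confined to $L$ arcs, then the best resolution over all numbers of views is the integer part of a ratio of two condenser capacities, up to an additive $L-2$. For two arcs this formula is exact. Switching spectra every $\ell$ views retains a fraction of order $(\ln\ell)/\ell$ of the resolution. Finally, duality yields a reconstruction scheme that converges linearly from any initial point.

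## 1. Introduction

Dual-energy computed tomography (CT) asks for two basis images $f=(f_1,f_2)$ on the unit disc $B$, given the data
$$
K(f)(\theta,y)=\phi_q\bigl(Rf(\theta,y)\bigr),\qquad \theta\in\Theta_q,\quad y\in Y,\quad q=1,2, \tag{1.1}
$$
where
$$
\phi_q(p)=\ln\sum_{m=1}^M s_{qm}\exp(-b_m\cdot p).
$$
Here $Rf(\theta,y)\in\mathbb R^2$ is the integral of $f$ over the line $x_1\cos\theta+x_2\sin\theta=y$. The numbers $s_{qm}\ge0$ form the $q$th normalized spectrum, and $b_m\in(0,\infty)^2$ holds the attenuation coefficients at energy $m$. The view sets $\Theta_q\subset[0,\pi)$ and the offset set $Y=-Y\subset(-1,1)$ are finite and nonempty.

All our scans are *mismatched*, meaning that $\Theta_1\cap\Theta_2=\emptyset$. We put $V=\min_q|\Theta_q|$ and assume $|Y|\ge V$, so that the detector is not the limiting factor.

Gao, Pan and Chen [9] build primal-dual schemes on the convexity of $\phi_q$ and test them on mismatched scans whose two view sets are interlaced. They identify the limit of their iteration with the solution when the Jacobian has full column rank, a property they attribute to sufficient scans. This raises a question. Which mismatched scans are sufficient, and does the interlacing matter?

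To make it precise, fix a box $P=[0,\bar p_1]\times[0,\bar p_2]$ of path lengths, with $\bar p_1,\bar p_2>0$. A bounded nonnegative Borel image is *admissible* if its integrals over the measured rays lie in $P$. A *ghost* is a nonzero difference of two admissible images with the same data. Let $\Pi_n$ be the space of real polynomials of degree at most $n$ on $B$. The *resolution* of the scan is
$$
N=\max\{n:\ \Pi_n^2\text{ contains no ghost}\}.
$$
Measuring a scan by the order of its ghosts is classical in linear tomography [15, 16, 17]. If $\phi_1,\phi_2$ are independent linear functions, then $N=V-1$ for every placement of the views.

For matched scans, nonlinear uniqueness reduces to a problem on a single ray, studied in [2, 10, 14]. For mismatched scans, the uniqueness theorems we know of assume that the Jacobian varies little [7, 8, 19]. Scans on non-overlapping arcs [4] and with slow switching of the spectrum [18] have been explored numerically. We know of no earlier sharp condition on the views.

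We show that $N$ depends on the spectra only through one number $\kappa\in(0,1)$, determined by two intervals $I_1,I_2$ that record how far each beam can harden. The main results are as follows.

- With $V$ views per spectrum, $N=V-1$ exactly when $\kappa\|C\|\le1$, for an explicit matrix $C$. Moreover, $\|C\|=1$ exactly for interlaced views (Theorem 4.1).
- For views confined to two arcs $E_1,E_2$, the best possible resolution is
$$
\left\lfloor \frac{\operatorname{cap}(E_1,E_2)}{\operatorname{cap}(I_1,I_2)}\right\rfloor ,
$$
where $\operatorname{cap}$ is condenser capacity. For $L$ arcs the formula is correct up to $L-2$ (Theorem 4.4).
- The loss caused by slow switching is determined with its leading constant (Theorem 4.6).

Section 2 collects the tools. Section 3 reduces the question to an extremal problem and compares the reduction with earlier results. Section 4 computes the resolution, Section 5 gives the reconstruction scheme, and Section 6 concludes. The proofs are in Appendix A.

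## 2. Preliminaries

Write $q'=3-q$ and regard views as points of $\mathbb T=\mathbb R/\pi\mathbb Z$. Let $\mathcal H_n$ be the space of real forms of degree $n$ in $(\cos\theta,\sin\theta)$. Then $\mathcal H_{2n}$ consists of the $\pi$-periodic trigonometric polynomials of degree at most $2n$. Let $\mathcal H_{2n}^+$ be its cone of nonnegative members. A nonzero member of this cone has at most $n$ zeros in $\mathbb T$ and is a sum of two squares from $\mathcal H_n$.

**Proposition 2.1** (Radon transform of polynomials [17]). *The transform $R$ maps $\Pi_n$ bijectively onto the functions*
$$
\sqrt{1-y^2}\,\sum_{j=0}^nU_j(y)\,t_j(\theta),\qquad t_j\in\mathcal H_j,
$$
*where $U_j$ is the Chebyshev polynomial of the second kind.*

Since $Ru(\theta+\pi,y)=Ru(\theta,-y)$ and $Y=-Y$, it follows that
$$
S[u](\theta):=\sum_{y\in Y}Ru(\theta,y)^2\ \in\ \mathcal H_{2n}^+\qquad(u\in\Pi_n). \tag{2.1}
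$$
Also $S[u]\ne0$ if $u\neq0$ and $|Y|>n$.

**Definition 2.2.** Let $E_1,E_2\subset\mathbb T$ be disjoint, compact and nonempty. Define $\zeta_n=\zeta_n(E_1,E_2)$ as the least $\zeta\ge0$ for which some nonzero pair $(A_1,A_2)\in(\mathcal H_{2n}^+)^2$ satisfies
$$
A_q\le\zeta^2A_{q'}\quad\text{on }E_q,\qquad q=1,2. \tag{2.2}
$$
Define $z_n$ in the same way, with the restriction $A_q=t_q^2$, $t_q\in\mathcal H_n$.

The minima exist by compactness, and both are nondecreasing in the sets. We have
$$
\zeta_0=1,\qquad \zeta_n\le z_n\le1,\qquad z_{2n}\le\zeta_n^2,
$$
the last by taking $t_q=A_q$. If some $E_q$ has at most $n$ points, then $z_n=0$: let $t_q$ vanish on $E_q$ and let $t_{q'}=0$. The number $\zeta_n^2$ is the classical Zolotarev number of the two sets [3, 11], and $z_n^2$ is its analogue for real rational functions.

Identify $\mathbb T$ with the extended real line by $x=\tan\theta$. A *window* is a nonempty finite union of nondegenerate closed arcs.

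**Definition 2.3.** The capacity of two disjoint windows is
$$
\operatorname{cap}(E_1,E_2)=\inf\int_{\mathbb C}|\nabla v|^2 ,
$$
over smooth $v$ on the Riemann sphere that equal $0$ near $E_1$ and $1$ near $E_2$. It is positive and finite.

Let $\mathcal K$ be the complete elliptic integral of the first kind, and put $\Gamma(k)=\mathcal K(k)/\mathcal K(\sqrt{1-k^2})$. The following facts are classical; see [1] for the underlying theory.

**Proposition 2.4.**

(i) *If a rational map $r$ of degree $d$ sends $E_q$ into $F_q$ for $q=1,2$, then $\operatorname{cap}(E_1,E_2)\le d\operatorname{cap}(F_1,F_2)$. Equality holds if $E_q=r^{-1}(F_q)$ for both $q$.*

(ii) *For disjoint intervals $[\alpha_q,\beta_q]$, put*
$$
k^2=\frac{(\beta_1-\alpha_1)(\beta_2-\alpha_2)}{(\alpha_1-\alpha_2)(\beta_1-\beta_2)}. \tag{2.3}
$$
*Each half-plane is conformally equivalent to the rectangle $(0,1)\times(0,\Gamma(k))$, with the intervals as vertical sides. The capacity is $2\Gamma(k)$.*

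Part (i) holds because composition with $r$ multiplies Dirichlet integrals by $d$ and preserves harmonicity. By Möbius invariance, the pair
$$
J_1(\zeta)=[-\zeta,\zeta],\qquad J_2(\zeta)=\{x\in\mathbb R:|x|\ge1/\zeta\}\cup\{\infty\}
$$
has capacity $c(\zeta):=2\Gamma\bigl(2\zeta/(1+\zeta^2)\bigr)$. This function increases continuously and strictly from $c(0)=0$ to $c(1)=\infty$.

## 3. The resolution criterion

### 3.1. Basic assumptions and results

The following two assumptions are in force from now on.

**Assumption 1** (Polychromatic spectra). For each $q$, the points $b_m$ with $s_{qm}>0$ are not collinear.

The Hessian of $\phi_q$ is a covariance matrix of these points, so it is positive definite. In particular $\nabla\phi_q$ is an open map, and the *hardening interval*
$$
I_q=\{\partial_2\phi_q(p)/\partial_1\phi_q(p):\ p\in P\}
$$
is nondegenerate. It is the range of the ratio between the effective attenuation coefficients of the two materials.

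**Assumption 2** (Separation). $I_1\cap I_2=\emptyset$.

The spectra themselves may overlap. Define $\kappa\in(0,1)$ by
$$
c(\kappa)=\operatorname{cap}(I_1,I_2).
$$
Equivalently, $2\kappa/(1+\kappa^2)$ is the number $k$ in (2.3) for $I_1,I_2$. Every $\kappa\in(0,1)$ occurs: take $\phi_2(p)=\phi_1(p_1,\tau p_2)$ and increase $\tau$ from $0$ until the intervals touch.

A real Möbius map takes $I_q$ onto $J_q(\kappa)$ for both $q$, and it is induced by a linear change of the basis materials. After this change, and sign changes if needed, there is $\mu>0$ such that
$$
\partial_q\phi_q\le-\mu\ \text{ on }P,\qquad \frac{\partial_{q'}\phi_q}{\partial_q\phi_q}\ \text{ maps $P$ onto }[-\kappa,\kappa]. \tag{3.1}
$$
We use these coordinates below. Nonnegativity still refers to the original materials.

**Lemma 3.1.** *Let $0\ne h\in\Pi_n^2$. Some positive multiple of $h$ is a ghost if and only if, on every measured ray with view in $\Theta_q$, the vector $v=Rh$ satisfies*
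$$
v=0\qquad\text{or}\qquad |v_q|<\kappa|v_{q'}|. \tag{3.2}
$$

This is proved in Appendix A.1. It leads to the criterion on which the rest of the paper is based.

**Theorem 3.2.** *Let $\zeta_n,z_n$ refer to $(\Theta_1,\Theta_2)$.*

(i) *If $\kappa\le\zeta_n$, then $N\ge n$. If $\kappa<\zeta_n$, then in addition the derivative of $K$ at every admissible image is injective on $\Pi_n^2$.*

(ii) *If $\kappa>z_n$, then $N<n$, and the derivative of $K$ at some admissible image is not injective on $\Pi_n^2$.*

The proof is in Appendix A.2. In particular $0\le N\le V-1$. If $n_0$ is the least $n$ with $\zeta_n<\kappa$, then $n_0\le N+1\le2n_0$, for every scan.

**Remark 3.3.** Separation is essentially necessary. If $I_1$ and $I_2$ share an interior point, take a constant $h$ orthogonal to the corresponding gradient direction. The construction in Appendix A.1 then gives a ghost of degree zero for every mismatched scan.

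**Remark 3.4.** Resolution is a worst-case notion. The background image in Appendix A.1 places an amount $a_j$ of material on ray $j$. The same amount can be treated as a filter, replacing $s_{qm}$ on that ray by the normalization of $s_{qm}e^{-b_m\cdot a_j}$. Such ray-dependent spectra belong to the model of [9], and the two indistinguishable images are then both polynomials of degree at most $n$.

Thus $N$ is also the largest degree at which $K$ is injective on nonnegative polynomial images under every filtration, with total path lengths restricted to $P$.

The number $\zeta_n$ has a dual description. For a measure $\omega$, write $\omega(A)=\int A\,d\omega$.

**Lemma 3.5.** *Let $E_1,E_2$ be as in Definition 2.2, and let $\zeta>0$. Then $\zeta_n\ge\zeta$ if and only if there are nonzero, positive, finitely supported measures $\omega_q$ on $E_q$ with*
$$
\zeta^2\omega_{q'}(A)\le\omega_q(A)\qquad\text{for all }A\in\mathcal H_{2n}^+,\ q=1,2. \tag{3.3}
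$$
*Such measures have at least $n+1$ atoms each, and they can be chosen with at most $2n+1$.*

The proof is in Appendix A.3.

### 3.2. Relationship to existing results

**Small variation of the Jacobian.** In [7, Proposition 3.4], uniqueness holds if the relative variation of the gradients, multiplied by the Frobenius condition number of the Jacobian, is less than one. That condition number is at least the square root of the number of unknowns, so the permitted nonlinearity vanishes as the discretization is refined. The explicit constant behind [19, Theorem 1] grows in the same way. The continuous uniqueness theorem [8, Theorem 1] has all lines measured by every spectrum.

Those works allow any number of materials, and their discrete results allow pixel bases. Our results are for two materials and polynomial details. In return they give exact thresholds, and for interlaced scans the threshold does not depend on the degree.

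**Robustness analysis.** Condition (3.2) is a sector bound imposed ray by ray. The measures in Lemma 3.5 play the role of the diagonal scalings in Doyle's bound for the structured singular value [6]. Section 4 identifies scans for which this type of bound is exact.

## 4. Resolution analysis

### 4.1. Equal numbers of views

Suppose $|\Theta_1|=|\Theta_2|=V$. For $\theta\in\Theta_1\cup\Theta_2$, put
$$
w_\theta=\prod_{\vartheta\in(\Theta_1\cup\Theta_2)\setminus\{\theta\}}|\sin(\theta-\vartheta)|^{-1}.
$$
Define a $V\times V$ matrix by
$$
C_{\theta\varphi}=\sqrt{\frac{w_\theta}{w_\varphi}}\prod_{\vartheta\in\Theta_1\setminus\{\varphi\}}\frac{\sin(\theta-\vartheta)}{\sin(\varphi-\vartheta)},\qquad\theta\in\Theta_2,\ \varphi\in\Theta_1,
$$
and let $\|C\|$ be its spectral norm. The views are *interlaced* if the two spectra alternate around $\mathbb T$. They need not be equally spaced.

**Theorem 4.1.** *We have $\zeta_{V-1}=z_{V-1}=1/\|C\|$. Consequently*
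$$
N=V-1\quad\Longleftrightarrow\quad\kappa\|C\|\le1 .
$$
*Moreover $\|C\|\ge1$, with equality exactly when the views are interlaced. Hence interlaced scans, and only they, have resolution $V-1$ for all spectra satisfying Assumptions 1 and 2.*

The proof is in Appendix A.4. For example, the scan in [9] with $180+180$ views and $181$ offsets has resolution $179$ for all such spectra.

Call a pair of adjacent views with different spectra a *switch*.

**Corollary 4.2.** *A scan with $2\nu$ switches, and any numbers of views, has $N\ge\nu-1$. Equality holds when $\kappa$ is sufficiently close to $1$.*

The proof is in Appendix A.5.

### 4.2. Views confined to arcs

Let $E_1,E_2$ be disjoint windows with $L$ components in total.

**Lemma 4.3.**

(i) *For $n\ge1$, we have $\operatorname{cap}(E_1,E_2)\le n\,c(\zeta_n)$.*

(ii) *For $n\ge L-1$, we have $(n+2-L)\,c(z_n)\le\operatorname{cap}(E_1,E_2)$.*

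For $L=2$ this is Zolotarev's solution for two intervals (see [3]). The asymptotic relation between Zolotarev numbers and capacity is due to Gonchar [11]. We need the non-asymptotic form above and prove it in Appendix A.6. The counting of gaps there is modelled on the treatment of Chebyshev polynomials in [5].

**Theorem 4.4** (Capacity law). *Let $N^*$ be the supremum of the resolutions of all scans with $\Theta_q\subset E_q$, and put*
$$
\rho=\frac{\operatorname{cap}(E_1,E_2)}{\operatorname{cap}(I_1,I_2)} .
$$
*Then*
$$
\lfloor\rho\rfloor\le N^*\le\lfloor\rho\rfloor+L-2 .
$$
*Resolution at least $\lfloor\rho\rfloor$ is reached with at most $2\lfloor\rho\rfloor+1$ views per spectrum. For every $L\ge2$, the upper bound is attained by some windows and spectra.*

The proof is in Appendix A.7.

**Remark 4.5.** Take two arcs of length $\pi/2-\delta$ whose centres are $\pi/2$ apart. The cross ratio (2.3) gives $k=\cos\delta$, so
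$$
N^*=\left\lfloor\frac{2\Gamma(\cos\delta)}{c(\kappa)}\right\rfloor,\qquad \Gamma(\cos\delta)=\frac2\pi\ln\frac4\delta+o(1)\quad(\delta\to0). \tag{4.1}
$$
For the illustrative intervals $I_1=[1.5,2.5]$ and $I_2=[1.1,1.3]$, two arcs of $89^\circ$ give $\rho\approx3.7$. Every scan on these arcs therefore has a ghost of degree at most four, however many views it uses.

### 4.3. Slow switching

Take the $2V$ equally spaced views $i\pi/(2V)$, $0\le i<2V$, where $V=\nu\ell$ and $\ell\ge2$. Change the spectrum after every $\ell$ views.

**Theorem 4.6.** *With $c=\operatorname{cap}(I_1,I_2)$ and $X=(N+1)/\nu$,*
$$
\frac4{\pi c}\ln\frac{\ell}{1+2X}\ \le\ X\ \le\ 1+\left\lfloor\frac2c\,\Gamma\Bigl(\cos\frac{\pi}{2\ell}\Bigr)\right\rfloor. \tag{4.2}
$$
*Hence, as $\ell\to\infty$ and uniformly in $\nu$,*
$$
\frac{N+1}{V}=\frac{4}{\pi c}\cdot\frac{\ln\ell+O(\ln\ln\ell)}{\ell}.
$$
*For $\ell=2$, we have $N=V-1$ if $\kappa\le\sqrt2-1$, and $N=V/2-1$ otherwise.*

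The proof is in Appendix A.8.

## 5. Application to image reconstruction

Fix a scan and a degree $n$ with $\lambda:=\kappa/\zeta_n<1$. Take the measures of Lemma 3.5 with $\zeta=\zeta_n$, and set
$$
\|a\|_q^2=\int\sum_{y\in Y}a(\theta,y)^2\,d\omega_q(\theta).
$$
By (2.1) and Lemma 3.5, $u\mapsto\|Ru\|_q$ is a norm on $\Pi_n$, and
$$
\zeta_n\|Ru\|_q\le\|Ru\|_{q'}\qquad(u\in\Pi_n). \tag{5.1}
$$

As in [9], we represent $\phi_q$ by its tangent planes. Solving each tangent plane for the $q$th coordinate gives
$$
\psi_q(\xi,\gamma)=\max_{p\in P}\left\{p_q+\frac{\phi_q(p)-\gamma+\partial_{q'}\phi_q(p)\,(\xi-p_{q'})}{|\partial_q\phi_q(p)|}\right\}. \tag{5.2}
$$
This function recovers one line integral from the other line integral $\xi$ and the measurement $\gamma$.

**Algorithm 1.** Let $g$ be the data. Let $G_1,G_2$ be proper, convex, lower semicontinuous functions on $\Pi_n$, for example zero or a multiple of total variation.

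1. *Initialize:* choose any $u_2\in\Pi_n$.
2. *Loop:* for $q=1$ and then $q=2$, update
$$
u_q\leftarrow\arg\min_{u\in\Pi_n}\Bigl\{\tfrac12\bigl\|Ru-\psi_q(Ru_{q'},g)\bigr\|_q^2+G_q(u)\Bigr\}.
$$

Correcting one material's projections with the current estimate of the other goes back to Joseph and Spital [12]. Contraction arguments for nonlinearly distorted band-limited signals go back to Landau and Miranker [13]. The coordinates (3.1) and the weights (3.3) are what bring this type of method to the threshold.

**Theorem 5.1.** *For all data and all initial points, Algorithm 1 converges to a unique fixed point $u^*$. Each loop multiplies $\|R(u_2-u_2^*)\|_2$ by at most $\lambda^2$.*

*Suppose also that $G_1=G_2=0$. Let $f$ be admissible and $\bar f\in\Pi_n^2$, and put*
$$
\varepsilon=\max_{q,d}\|R(f_d-\bar f_d)\|_q,\qquad\delta=\max_q\|g-K(f)\|_q .
$$
*Then*
$$
\max_q\|R(u_q^*-\bar f_q)\|_q\le\frac{2\varepsilon+\delta/\mu}{1-\lambda}.
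$$
*In particular, every admissible $f\in\Pi_n^2$ is recovered exactly from noise-free data.*

The proof is in Appendix A.9.

**Remark 5.2.** In the setting of Theorem 4.1 with $n=V-1$, the weights can be taken to be $w_\theta$, and $\lambda=\kappa\|C\|$. For interlaced views the contraction factor is thus at most $\kappa^2$ for every $V$. For the scans of [9], the weights are all equal by symmetry. For two arcs, suitable views give $\lambda<1$ for every $n<\rho$. In both settings the algorithm reaches the uniqueness threshold, apart from the case of equality.

## 6. Conclusion

The order of the views, which is irrelevant to resolution in the linear model, governs it in the polychromatic model (1.1). Interlacing loses nothing as long as the hardening intervals are disjoint. Grouping the views into arcs caps the resolution at a ratio of capacities, up to an additive term below the number of arcs, and further views in the same arcs cannot lift this cap.

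The statements concern two materials, parallel beams and polynomial details in a worst-case background. They do not exclude better performance for particular objects or under additional priors, as in [4, 18]. For an arbitrary finite scan outside the families of Section 4, Theorem 3.2 determines $N+1$ only within a factor of two.

## Appendix A. Theoretical proofs

### A.1. Proof of Lemma 3.1

Suppose $f$ and $f+h$ are admissible and have the same data. On a ray with view in $\Theta_q$, put $p=Rf$, and assume $v=Rh\ne0$. The function $\tau\mapsto\phi_q(p+\tau v)$ is strictly convex with equal values at $0$ and $1$. Its derivative is therefore negative at $0$ and positive at $1$.

By (3.1), this derivative is a negative multiple of $v_q+\eta v_{q'}$ with $|\eta|\le\kappa$. Such an expression can take both signs only if $|v_q|<\kappa|v_{q'}|$. Since (3.2) is invariant under scaling, necessity follows.

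Conversely, assume (3.2). Index the measured rays by $j$, with offsets $y_j$ and values $v^j=Rh$. The ratio in (3.1) maps the interior of $P$ onto an interval whose closure is $[-\kappa,\kappa]$. So for each $j$ there is an interior point $p^j$ of $P$ with $\nabla\phi_q(p^j)\cdot v^j=0$, where $q$ is the spectrum of ray $j$.

The convex function $\chi_j(\tau)=\phi_q(p^j+\tau v^j)$ is minimal at $0$. For $\epsilon>0$, the difference $\chi_j(\tau+\epsilon)-\chi_j(\tau)$ is thus nonpositive at $\tau=-\epsilon$ and nonnegative at $\tau=0$. It vanishes at some $\tau_j\in[-\epsilon,0]$.

The measured rays are finitely many distinct lines. Choose discs $B_j\subset B$ of radius $r_j$, centred on ray $j$ and meeting no other measured ray. Choose a constant vector $e$ such that $e$ and $e+h$ are nonnegative on $B$. Put
$$
a_j=p^j+\tau_jv^j-2\epsilon\sqrt{1-y_j^2}\;e,\qquad f=\epsilon e+\sum_j\frac{a_j}{2r_j}\mathbf 1_{B_j}. \tag{A.1}
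$$
The integrals of $f$ and $f+\epsilon h$ over ray $j$ are $p^j+\tau_jv^j$ and $p^j+(\tau_j+\epsilon)v^j$. For small $\epsilon$, these vectors and $a_j$ lie in $P$. Both images are then admissible, and they have the same data. ∎

### A.2. Proof of Theorem 3.2

(i) Since $\zeta_n>0$, we have $n<V\le|Y|$. Suppose $h\in\Pi_n^2$ is a ghost. There are finitely many rays, so (3.2) gives $\zeta<\kappa$ with $|Rh_q|\le\zeta|Rh_{q'}|$ on $\Theta_q\times Y$ for both $q$. Square and sum over $Y$. The nonzero pair $A_q=S[h_q]$ then satisfies (2.2), so $\zeta_n<\kappa$, a contradiction.

If a nonzero $h\in\Pi_n^2$ lies in the kernel of the derivative, (3.1) gives $|Rh_q|\le\kappa|Rh_{q'}|$ on $\Theta_q\times Y$. The same summation yields $\zeta_n\le\kappa$.

(ii) Let $t=(t_1,t_2)$ be extremal for $z_n$. By Proposition 2.1 there is a nonzero $h\in\Pi_n^2$ with
$$
Rh(\theta,y)=\sqrt{1-y^2}\,U_n(y)\,t(\theta).
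$$
It satisfies (3.2), so a multiple of it is a ghost. Taking $\epsilon=\tau_j=0$ in (A.1) gives an admissible image at which the derivative annihilates $h$. ∎

### A.3. Proof of Lemma 3.5

Suppose $\zeta_n\ge\zeta$. Let $\mathcal A$ be the compact convex set of pairs $A\in(\mathcal H_{2n}^+)^2$ with $\int_{\mathbb T}(A_1+A_2)=1$. Let $F_A$ be the function equal to $A_q-\zeta^2A_{q'}$ on $E_q$.

Each $F_A$ has a nonnegative maximum on $E_1\cup E_2$, since otherwise (2.2) would hold with a smaller $\zeta$. By the minimax theorem, some probability measure $\omega$ on $E_1\cup E_2$ has $\omega(F_A)\ge0$ for all $A\in\mathcal A$.

Let $\omega_q$ be its restriction to $E_q$. Taking $A_{q'}=0$ gives (3.3). Applied to the constant $1$, (3.3) shows that both measures are nonzero. Since $\dim\mathcal H_{2n}=2n+1$, Carathéodory's theorem for cones replaces each by a measure on $E_q$ with at most $2n+1$ atoms and the same values on $\mathcal H_{2n}$.

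Conversely, assume (3.3). If $\omega_q$ had at most $n$ atoms $\theta_i$, then $A=\prod_i\sin^2(\theta-\theta_i)$ would give $\omega_q(A)=0<\omega_{q'}(A)$, contrary to (3.3). So each measure has at least $n+1$ atoms and is positive on $\mathcal H_{2n}^+\setminus\{0\}$.

If a nonzero pair satisfies (2.2) with constant $\eta$, then
$$
\omega_q(A_q)\le\eta^2\omega_q(A_{q'})\le(\eta/\zeta)^2\,\omega_{q'}(A_{q'}).
$$
Summing over $q$ gives $\eta\ge\zeta$. ∎

### A.4. Proof of Theorem 4.1

Put $n=V-1$. After a small rotation, list all views as $0<\theta_1<\dots<\theta_{2V}<\pi$. We claim that
$$
\sum_{i=1}^{2V}(-1)^iw_{\theta_i}A(\theta_i)=0\qquad(A\in\mathcal H_{2n}). \tag{A.2}
$$
Indeed, write $A(\theta)=\sin^{2n}\theta\;Q(\cot\theta)$ with $\deg Q\le2V-2$, and use
$$
\sin(\theta_j-\theta_i)=\sin\theta_i\sin\theta_j\,(\cot\theta_i-\cot\theta_j).
$$
The sum becomes a constant multiple of the divided difference of $Q$ at the $2V$ points $\cot\theta_i$, which is zero. The $2V$ evaluations span the dual of a space of dimension $2V-1$, so (A.2) is their only linear relation up to a factor.

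For $t\in\mathcal H_n$, let $[t]_q=(\sqrt{w_\theta}\,t(\theta))_{\theta\in\Theta_q}$. Both maps $t\mapsto[t]_q$ are isomorphisms onto $\mathbb R^V$, and Lagrange interpolation gives $[t]_2=C[t]_1$.

Let $D_q$ be the diagonal matrix of the signs $(-1)^i$ for $\theta_i\in\Theta_q$. Applying (A.2) to $t^2$ gives $C^{\mathsf T}D_2C=-D_1$. Therefore
$$
C^{-1}=-D_1C^{\mathsf T}D_2,\qquad \sigma:=\|C\|=\|C^{-1}\|\ge1 .
$$
Every member of $\mathcal H_{2n}^+$ is a sum of squares, so the measures $\omega_q=\sum_{\theta\in\Theta_q}w_\theta\delta_\theta$ satisfy (3.3) with $\zeta=1/\sigma$. Hence $\zeta_n\ge1/\sigma$.

Next choose unit vectors with $Ca=\sigma b$ and $C^{\mathsf T}b=\sigma a$. Define $t_1,t_2$ by $[t_1]_1=a$ and $[t_2]_2=D_2b$. Then
$$
[t_1]_2=\sigma b,\qquad [t_2]_1=C^{-1}D_2b=-\sigma D_1a .
$$
Thus $|t_q|=|t_{q'}|/\sigma$ at each point of $\Theta_q$, and $z_n\le1/\sigma$. This proves $\zeta_n=z_n=1/\sigma$. The criterion for $N=V-1$ follows from Theorem 3.2.

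If the views are interlaced, then $D_1=-D_2=\pm\mathrm{Id}$, so $C$ is orthogonal and $\sigma=1$. Conversely, $\sigma=1$ makes $C$ orthogonal. Then $\omega_1-\omega_2$ annihilates all squares, and hence all of $\mathcal H_{2n}$. It must be a multiple of the relation (A.2), so the spectra alternate. ∎

### A.5. Proof of Corollary 4.2

The scan contains an interlaced subscan with $\nu$ views per spectrum. By Theorem 4.1 and monotonicity, $\zeta_{\nu-1}=1$, so $N\ge\nu-1$. The other assertion follows from Theorem 3.2(ii) and the next claim.

*Claim.* Let $E_1,E_2$ be disjoint finite unions of points or closed arcs. If at most $2n$ of the gaps have one end in each set, then $z_n<1$.

Place one angle $\vartheta_i$ in each such gap. The number of these gaps is even. Place the remaining angles among $\vartheta_1,\dots,\vartheta_{2n}$, again an even number, at a single point outside $E_1\cup E_2$.

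For one choice of sign, $\pm\prod_i\sin(\theta-\vartheta_i)$ is positive on $E_1$ and negative on $E_2$. Write it as $ab$ with $a,b\in\mathcal H_n$, and put $t_1=(a-b)/2$ and $t_2=(a+b)/2$. Then $t_2^2-t_1^2=ab$, so $|t_q|<|t_{q'}|$ on the compact set $E_q$. Hence $z_n<1$. ∎

### A.6. Proof of Lemma 4.3

(i) We may assume $\zeta_n<1$. Take $\zeta\in(\zeta_n,1)$ and a nonzero pair satisfying (2.2). Neither $A_q$ is identically zero, because the other would then vanish on an arc.

The rational function $r=A_1/A_2$ has degree at most $2n$. It maps $E_1$ into $[0,\zeta^2]$ and $E_2$ into $[\zeta^{-2},\infty]$; at common zeros this follows by continuity. Proposition 2.4(i), applied to $x\mapsto x^2$, shows that these two intervals have capacity $c(\zeta)/2$. Applied to $r$, it gives $\operatorname{cap}(E_1,E_2)\le n\,c(\zeta)$. Now let $\zeta\downarrow\zeta_n$.

(ii) Put $z=z_n$. Part (i) gives $z>0$. Since $2n\ge2L-2\ge L$, the claim in A.5 gives $z<1$.

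Rotate so that $\infty\notin E_1\cup E_2$, and identify forms of degree $n$ with polynomials in $x$ of degree at most $n$. Divide an extremal pair by its greatest common divisor. This gives coprime real polynomials $t_1,t_2$, of maximal degree $d$ with $1\le d\le n$. By continuity they still satisfy $|t_q|\le z|t_{q'}|$ on $E_q$. In particular, $t_{q'}$ has no zero on $E_q$. Define
$$
e=t_1/t_2\ \text{ on }E_1,\qquad e=-t_2/t_1\ \text{ on }E_2 .
$$
By minimality, $\max|e|=z$.

*Step 1: alternation.* Replace $t_q$ by $t_q+\epsilon u_q$, with $\deg u_q\le n$. On $E_q$, this changes $e$ by
$$
\epsilon W/t_{q'}^2+O(\epsilon^2),\qquad W=u_1t_2-u_2t_1 .
$$
The kernel of $(u_1,u_2)\mapsto W$ consists of the pairs $(at_1,at_2)$ with $\deg a\le n-d$. Its image therefore has dimension $n+d+1$ and is the space of all polynomials of degree at most $n+d$.

Suppose that $e$ takes the values $\pm z$ alternately at no more than $n+d+1$ successive points. Then some such $W$ satisfies $We<0$ wherever $|e|=z$. A small $\epsilon>0$ lowers $\max|e|$, which is impossible. Hence there are $n+d+2$ successive alternation points.

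Of the $n+d+1$ consecutive pairs of these points, at most $L-1$ have their members in different components. Let $d_q$ count the pairs lying within one component of $E_q$. Then
$$
d_1+d_2\ge n+d+2-L. \tag{A.3}
$$
By the intermediate value theorem, each interior point of $J_q(z)$ has at least $d_q$ preimages in $E_q$ under $r=t_1/t_2$.

*Step 2: lifting curves.* By Proposition 2.4(ii), map the rectangle $(0,1)\times(0,c(z)/2)$ conformally onto each half-plane, with vertical sides going to $J_1(z)$ and $J_2(z)$. Horizontal segments become curves from $J_1(z)$ to $J_2(z)$. All but finitely many of these curves, including their endpoints, avoid the critical values of $r$.

Each such curve has $d$ lifts under $r$. Their initial points are the $d$ preimages of its initial point, and likewise for the terminal points. At least $d_1$ lifts start in $E_1$, and at least $d_2$ end in $E_2$. By (A.3), at least
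$$
d_1+d_2-d\ge n+2-L
$$
lifts join $E_1$ to $E_2$.

Let $v$ be a test function in Definition 2.3. Along each of these lifts, parametrized by the horizontal coordinate $\xi$, the Cauchy–Schwarz inequality gives $\int_0^1|\partial_\xi v|^2\,d\xi\ge1$. By conformal invariance, $\int|\nabla v|^2$ equals the integral over the two rectangles of the squared gradients of $v$, summed over the $d$ branches of $r^{-1}$. Hence
$$
\int_{\mathbb C}|\nabla v|^2\ge2\cdot\frac{c(z)}2\cdot(n+2-L).
$$
Taking the infimum over $v$ completes the proof. ∎

### A.7. Proof of Theorem 4.4

Let $n=\lfloor\rho\rfloor$. Then $\zeta_n(E_1,E_2)\ge\kappa$. For $n=0$ this is clear, and for $n\ge1$ Lemma 4.3(i) gives $c(\zeta_n)\ge\rho\,c(\kappa)/n\ge c(\kappa)$.

Let $\Theta_q$ be the supports of measures from Lemma 3.5, with $\zeta=\kappa$ and at most $2n+1$ atoms. The converse part of that lemma gives $\zeta_n(\Theta_1,\Theta_2)\ge\kappa$. This scan has $N\ge n$.

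Now let $n=\lfloor\rho\rfloor+L-1$. Lemma 4.3(ii) gives
$$
c(z_n)\le\frac{\rho}{\lfloor\rho\rfloor+1}\,c(\kappa)<c(\kappa).
$$
Thus $z_n<\kappa$ for the windows, and hence for every scan within them. Theorem 3.2(ii) gives $N<n$.

For sharpness, take two blocks of $V=L-1$ consecutive views, and spectra with $\kappa\|C\|\le1$. This scan has $N=L-2$ by Theorem 4.1. Let $E_2$ be one arc containing $\Theta_2$ and missing $\Theta_1$. Let $E_1$ consist of $L-1$ small arcs around the points of $\Theta_1$. As these shrink to points the capacity tends to zero, so eventually $\rho<1$. The upper bound is then attained. ∎

### A.8. Proof of Theorem 4.6

*Upper bound.* The map $\theta\mapsto\nu\theta$ sends the two view sets into two arcs as in Remark 4.5, with $\delta=\pi/(2\ell)$. Let $j$ be the right side of (4.2). By Lemma 4.3(ii), these arcs have $z_j<\kappa$.

If $t$ is an extremal pair for the arcs, then $t(\nu\theta)\in\mathcal H_{\nu j}^2$ shows that $z_{\nu j}(\Theta_1,\Theta_2)<\kappa$. Hence $N+1\le\nu j$.

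*Lower bound.* We may assume $\ell>1+2X$. Put $n=N+1=\nu X$. By Theorem 3.2(i), some nonzero pair satisfies (2.2) on the views with $\zeta=\kappa$.

Consider the closed arcs between adjacent views of the same spectrum $q$. Call such an arc *bad* if $A_q-\kappa^2A_{q'}$ is positive somewhere on it. This function is nonpositive at the endpoints, so it is then nonconstant and has a local maximum inside the arc. A nonconstant member of $\mathcal H_{2n}$ has at most $n$ local maxima on $\mathbb T$. There are therefore at most $2n$ bad arcs in total.

Let $F_q$ be the union of the remaining arcs of spectrum $q$. It is nonempty because $\nu(\ell-1)>2n$. Since $\zeta_n(F_1,F_2)\le\kappa$, Lemma 4.3(i) gives
$$
\operatorname{cap}(F_1,F_2)\le nc. \tag{A.4}
$$

The tangent function maps the cylinder $\mathbb C/\pi\mathbb Z$ conformally onto the sphere minus $\{\pm i\}$. Work on the cylinder, with the view spacing as unit length. The open discs of radius $\ell/2$ about the $2\nu$ midpoints of the switches are disjoint.

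In the $i$th disc, the concentric circle of radius $\tau\in(1/2,\ell/2)$ meets both $F_1$ and $F_2$, except for a set of radii of measure $\gamma_i$. Each bad arc has length one, so $\sum_i\gamma_i\le2n$.

Let $v$ be a test function for $\operatorname{cap}(F_1,F_2)$. On a nonexceptional circle, $v$ changes by one along each semicircle, so the integral of $|\nabla v|^2$ over the circle is at least $2/(\pi\tau)$. This bound decreases in $\tau$, so the worst case is that the smallest radii are exceptional. Using also concavity of the logarithm, we get
$$
\int|\nabla v|^2\ge\frac2\pi\sum_{i=1}^{2\nu}\ln\frac{\ell}{1+2\gamma_i}\ge\frac{4\nu}\pi\ln\frac{\ell}{1+2X}.
$$
Together with (A.4), this proves (4.2).

By (4.1), the upper bound is $\frac4{\pi c}\ln\ell+O(1)$. Inserting this into the denominator of the lower bound gives the asymptotic formula.

*The case $\ell=2$.* We have $\Gamma(\cos\frac\pi4)=1$ and $c(\sqrt2-1)=2$. If $\kappa>\sqrt2-1$, then (4.2) gives $X\le1$, and Corollary 4.2 gives $X\ge1$.

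For the other case, let $\omega_q$ be counting measure on $\Theta_q$, and let $A\in\mathcal H^+_{2(V-1)}$. Averaging $A$ over rotations by multiples of $\pi/\nu$ preserves both values $\omega_q(A)$. Since $V=2\nu$, the average has the form
$$
a+b\cos2\nu\theta+b'\sin2\nu\theta,\qquad |b|\le a,
$$
where $\theta$ is measured from the centre of a block of $\Theta_1$. Then $\omega_1(A)=V(a+b/\sqrt2)$ and $\omega_2(A)=V(a-b/\sqrt2)$. Since $(\sqrt2-1)/(\sqrt2+1)=(\sqrt2-1)^2$, condition (3.3) holds with $\zeta=\sqrt2-1$. Thus $N=V-1$ whenever $\kappa\le\sqrt2-1$. ∎

### A.9. Proof of Theorem 5.1

Let $a\in P$. The tangent plane inequality for $\phi_q$ at $p$ says that the expression in braces in (5.2), with $\xi=a_{q'}$ and $\gamma=\phi_q(a)$, is at most $a_q$. Equality holds for $p=a$. By (3.1), this expression is affine in $(\xi,\gamma)$ with slopes bounded by $\kappa$ and $1/\mu$. Hence
$$
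\psi_q\bigl(a_{q'},\phi_q(a)\bigr)=a_q,\qquad|\psi_q(\xi,\gamma)-\psi_q(\tilde\xi,\tilde\gamma)|\le\kappa|\xi-\tilde\xi|+\frac{|\gamma-\tilde\gamma|}{\mu}. \tag{A.5}
$$

Let $T_q$ be the update $u_{q'}\mapsto u_q$. It is well defined because its objective is strongly convex. Viewed as a function of the target $\psi_q(Ru_{q'},g)$, the sinogram $Ru_q$ is a proximal map for $\|\cdot\|_q$ and is therefore nonexpansive. By (A.5) and (5.1),
$$
\|R(T_qu-T_q\tilde u)\|_q\le\kappa\|R(u-\tilde u)\|_q\le\lambda\|R(u-\tilde u)\|_{q'} .
$$
So $T_2T_1$ is a contraction with factor $\lambda^2$, which proves the first assertion.

If $G_q=0$, the proximal map is the orthogonal projection onto $R\Pi_n$, and it fixes $R\bar f_q$. Put $e_q=\|R(u_q^*-\bar f_q)\|_q$. By (A.5), $Rf_q=\psi_q(Rf_{q'},K(f))$ on $\Theta_q\times Y$. Therefore
$$
\begin{aligned}
e_q&\le\|\psi_q(Ru^*_{q'},g)-Rf_q\|_q+\varepsilon\\
&\le\kappa\|R(u^*_{q'}-f_{q'})\|_q+\delta/\mu+\varepsilon\\
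&\le\lambda e_{q'}+2\varepsilon+\delta/\mu .
\end{aligned}
$$
Taking the maximum over $q$ gives the stated bound. ∎
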